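# Minimax Optimality of Langevin Diffusion Models on Unknown Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest score-based generative model learns one score at one noise level and runs a Langevin diffusion with it. For data on a low-dimensional manifold, this model appears statistically inferior to forward-backward diffusion: a small bias requires small noise, and the score becomes singular as the noise vanishes. The Wasserstein rate of Tang and Yang (2024) for this model is slower than $n^{-1/8}$ at every level of smoothness. We show that the Langevin model can be minimax optimal. For an $\alpha$-smooth density on an unknown $d$-dimensional manifold of smoothness $\beta>\alpha+1$, it attains the 1-Wasserstein rate $n^{-1/2}\vee n^{-(\alpha+1)/(2\alpha+d)}$ up to logarithmic factors. Training uses denoising score matching with isotropic Gaussian noise at a single level. It reduces to linear least squares and fits no charts or tangent spaces. A short run started at the data is optimal without any isoperimetric assumption. For $\alpha\ge2$, under a Poincaré inequality, a run to equilibrium from a single data point is also optimal. Training and sampling both take polynomial time.

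## 1 Introduction

Score-based generative models produce samples by simulating a diffusion whose drift is learned through denoising. In their earliest form, a single denoiser supplies the drift of a time-homogeneous Langevin diffusion (Vincent, 2011; Alain and Bengio, 2014). Song and Ermon (2019) identified low-dimensional data structure as an obstacle to this approach and introduced a sequence of noise levels. Forward-backward diffusion models use a continuum of levels.

Tang and Yang (2024) compared the two approaches for a distribution $p_{\rm data}$ with an $\alpha$-smooth density on an unknown $d$-dimensional manifold in $\mathbb R^D$. They proved that forward-backward diffusion is minimax optimal in the 1-Wasserstein distance $W_1$. For Langevin diffusion they obtained a much slower rate. When $\alpha\le4$ it is $n^{-1/(8+d)}$, which is worse than the rate of the empirical distribution.

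The gap has a plausible explanation. Noise of level $\sigma$ causes a bias of order $\sigma$, so optimality requires $\sigma$ to be as small as the minimax rate. But the score has size $1/\sigma$, and at such a noise level the usual bounds on its estimation error diverge. Tang and Yang asked whether another loss, or replacing isotropic noise by a scheme that uses the geometry, could improve the rate. We address the underlying question: *Can a Langevin diffusion, trained at one level of isotropic noise over a function class with no geometric structure, estimate a distribution on an unknown manifold at the optimal rate?*

**Related works.** The minimax rates for this problem are due to Divol (2022) and Tang and Yang (2023). Following Oko et al. (2023) and Tang and Yang (2024), the theory of forward-backward diffusion on manifolds was developed by Azangulov et al. (2024), Zhang et al. (2026), Fu et al. (2026) and Bonis et al. (2026). These works use a continuum of noise levels. Tian and Shen (2026) attain the optimal $W_2$ rate from one noise level when $\alpha>2$ and $d>2$. They optimize over scores induced by an explicit $d$-dimensional generator and then sample from that generator.

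Langevin sampling with an estimated score was analyzed by Block et al. (2020) and Lee et al. (2022). Koehler et al. (2025) study initialization at the data, and Cao et al. (2026) show that an $L^2$-accurate score can nevertheless give a poor sampler. For densities on Euclidean space, Botev et al. (2010) smooth the empirical distribution by a diffusion built from a pilot estimate, which is the idea behind our short run.

On manifolds, Li et al. (2025) show that geometry enters the score at order $\sigma^{-2}$ and density at order one. Score errors of order one can therefore produce an arbitrary limiting density. Shen et al. (2026) recover the manifold from coarse scores, and Rawal (2026) studies variance reduction for the denoising target. To our knowledge, no minimax result was known for Langevin diffusion models on unknown manifolds.

**Our contributions.** We answer the question affirmatively for all $\alpha>0$ and $\beta\ge2$ with $\beta>\alpha+1$. More generally, under Hölder adversarial losses we obtain optimality throughout the range in which Tang and Yang (2024) obtain it for forward-backward diffusion, except at its endpoint. There we lose an arbitrarily small power of $n$.

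Two facts drive the result. First, the sampling error of denoising score matching need not grow as $\sigma\to0$, because its singular part cancels. Second, the singular approximation error can be avoided by passing the training data through a fitted denoiser a fixed number of times and fitting again. The resulting drift is close to the score of a nearby, more regular distribution, and the proof never compares it with the true score. We also treat time discretization and unknown $(d,\alpha,\beta)$, the other two directions raised by Tang and Yang for the Langevin model.

## 2 Langevin Diffusion Models and Score Estimation

### 2.1 Langevin diffusion model

Write $p_{{\rm data},\sigma}=p_{\rm data}*\mathcal N(0,\sigma^2I_D)$, and assume that the data lie in the unit ball. Given an estimated score $\widehat S$, the model is

$$
dY_t=\widehat S(Y_t)\,dt+\sqrt2\,dB_t,\qquad Y_0\sim p_0. \tag{1}
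$$

As in Tang and Yang (2024), we truncate the output: the estimator $\widehat p$ is the law of $Y_T\mathbf 1(\|Y_T\|\le2)$ given the data.

### 2.2 Score estimation

For convenience, suppose that there are $3n$ observations, split into three blocks of size $n$. We use a mixture of polynomial experts, each trained with its own weighted loss as in Jacobs et al. (1991). This is a form of local polynomial regression in the ambient space; compare Bickel and Li (2007).

**Definition (Gates at scale $r$):** Let $c_1,\dots,c_J$ be a maximal $r$-separated subset of the first block. Fix a smooth $\kappa:\mathbb R^D\to[0,1]$ that equals one on $\mathbb B_2(0)$ and is supported in $\mathbb B_3(0)$. Fix a smooth $\omega$ with $\omega(s)\ge s\vee\frac12$ everywhere and $\omega(s)=s$ for $s\ge1$. Set

$$
\rho_j(y)=\frac{\kappa((y-c_j)/r)}{\omega\big(\sum_l\kappa((y-c_l)/r)\big)}.
$$

Let $\mathcal P_k$ be the space of polynomial maps $\mathbb R^D\to\mathbb R^D$ of degree at most $k$. Given points $x_1,\dots,x_n$, the *fit at scale $r$* is $\sum_j\rho_j\widehat q_j$, where

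$$
\widehat q_j=\mathop{\arg\min}_{q\in\mathcal P_k}\ \frac1n\sum_{i=1}^n\mathbb E_{Z\sim\mathcal N(0,I_D)}\Big[\rho_j(x_i+\sigma Z)\,\big\|q(x_i+\sigma Z)+Z/\sigma\big\|^2\Big]. \tag{2}
$$

This is the usual denoising loss, localized by the gate. It has no penalty or constraint.

### 2.3 Training on denoised data

We use the fit twice, with the same $\sigma$ and with scales $H>h$.

1. Let $\widehat S_1$ be the fit at scale $H$ to the second block. Form the denoiser $\widehat D(y)=y+\sigma^2\widehat S_1(y)$ and its $m$-fold composition $\Phi$.
2. Replace each point $x_i$ of the third block by $\Phi(x_i)$. Let $\widehat S$ be the fit at scale $h$ to these points.

Only $\widehat S$ enters the drift in (1).

## 3 Main Results

We write $\widetilde{\mathcal O}$ for bounds that hold up to powers of $\log n$. Constants may depend on $D$, on the fixed parameters and on the constants in the assumptions, but not otherwise on $p_{\rm data}$. For $\gamma\in(0,1]$, let $d_\gamma(\mu,\nu)$ be the supremum of $\int\phi\,d(\mu-\nu)$ over functions with $|\phi(x)-\phi(y)|\le\|x-y\|^\gamma$. Thus $d_1=W_1$.

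### 3.1 Assumptions

The assumptions are those of Tang and Yang (2024), with the endpoints of the range of $\alpha$ removed.

**Assumption A (Manifold):** The support $\mathcal M\subset\mathbb B_1(0)$ of $p_{\rm data}$ is a compact submanifold without boundary, of dimension $1\le d<D$ and with reach bounded below. It is $\beta$-smooth, with $\beta\ge2$, in the following sense. For $x_0\in\mathcal M$, take orthonormal coordinates $(u,v)\in T_{x_0}\mathcal M\times T_{x_0}\mathcal M^\perp$ with origin $x_0$, called *coordinates at $x_0$*. In a ball of fixed radius, $\mathcal M$ is a graph $v=a(u)$ with uniformly bounded $\beta$-Hölder norm.

**Assumption B (Density):** The density $f$ of $p_{\rm data}$ with respect to volume on $\mathcal M$ is bounded away from zero. It has uniformly bounded $\alpha$-Hölder norm in these coordinates, where $0<\alpha<\beta-1$.

**Assumption C (Poincaré inequality):** ${\rm Var}_{p_{\rm data}}(F)\le C_{\rm PI}\,\mathbb E_{p_{\rm data}}\|\nabla F\|^2$ for all smooth $F$.

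Assumption C is needed only for Theorem 2.

Choose any $b\in[\alpha+1,\beta)$ and set

$$
h=n^{-\frac1{2\alpha+d}},\qquad \sigma=h^b,\qquad H=h^{\frac{b+\beta}{2\beta}}. \tag{3}
$$

Fix integers $k\ge\beta\vee\frac{6b\beta}{\beta-b}$ and $m\ge12b/(\alpha\wedge\frac{\beta-b}2)$. If $\beta\ge11b$, we also allow $m=0$, so that the first fit is omitted. These constants are not optimized. Define

$$
\mathcal R_\gamma=n^{-\frac12}\vee n^{-\frac{\alpha+\gamma}{2\alpha+d}}\vee n^{-\frac{b\gamma}{2\alpha+d}}.
$$

### 3.2 Short-run Langevin diffusion

**Theorem 1 (Short run).** *Suppose Assumptions A and B hold. Let $p_0=n^{-1}\sum_i\mathcal N(\Phi(x_i),\sigma^2I_D)$, where the sum is over the third block, and let $T=h^2\log^2n$. Then, for every $\gamma\in(0,1]$,*

$$
\mathbb E[d_\gamma(\widehat p,p_{\rm data})]=\widetilde{\mathcal O}(\mathcal R_\gamma).
$$

*In particular,*

$$
\mathbb E[W_1(\widehat p,p_{\rm data})]=\widetilde{\mathcal O}\big(n^{-\frac12}\vee n^{-\frac{\alpha+1}{2\alpha+d}}\big).
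$$

The minimax rate under $d_\gamma$ is $n^{-1/2}\vee n^{-(\alpha+\gamma)/(2\alpha+d)}\vee n^{-\beta\gamma/d}$, up to logarithms (Tang and Yang, 2023). Taking $b=1+\alpha/\gamma$ shows that the Langevin model is optimal whenever $\beta>1+\alpha/\gamma$. The corresponding condition for forward-backward diffusion in Tang and Yang (2024) is $\beta\ge1+\alpha/\gamma$. The manifold in Theorem 1 may be disconnected.

On an infinitely smooth manifold, one fit suffices and $b$ may be arbitrarily large. Every polynomially small $\sigma\le h^{\alpha+1}$ then gives the optimal $W_1$ rate, with a suitable fixed degree $k$. At the level of rates, there is no bias-variance trade-off in $\sigma$.

### 3.3 Langevin diffusion at equilibrium

Theorem 1 uses the data at sampling time. The next result shows that the learned drift alone determines an optimal estimator.

**Theorem 2 (Equilibrium).** *Suppose Assumptions A, B and C hold and $\alpha\ge2$. Let $p_0$ satisfy $\chi^2(p_0\,\|\,p_{{\rm data},\sigma})\le n^{C_0}$ for a fixed $C_0$, and let $\log^3n\le T\le n$. Then, for every $\gamma\in(0,1]$,*

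$$
\mathbb E[d_\gamma(\widehat p,p_{\rm data})]=\widetilde{\mathcal O}(\mathcal R_\gamma).
$$

The initial law may depend on the data. For any $x\in\mathcal M$, we have $p_{{\rm data},\sigma}(x+\sigma z)\gtrsim\sigma^{d-D}e^{-(\|z\|+1)^2/2}$. Hence $p_0=\mathcal N(x,\sigma^2I_D)$ has divergence $\mathcal O(\sigma^{-d})$, and one data point suffices for initialization.

### 3.4 Computation and unknown parameters

**Proposition 1 (Polynomial time).** *There is a constant $C_1$ such that both theorems remain true when each Gaussian expectation in (2) is replaced by an average of $n^{C_1}$ draws, and (1) is replaced by its Euler scheme with step size at most $n^{-C_1}$.*

Training therefore amounts to forming and solving $\mathcal O(n^{d/(2\alpha+d)})$ linear systems of fixed size.

**Corollary 1 (Adaptation).** *Fix $\varepsilon>0$ and $\bar\alpha<\infty$. There is a data-driven choice among finitely many short-run models and the empirical distribution with the following property. For all $d<D$, $\alpha\in(0,\bar\alpha]$ and $\beta\ge2\vee(\alpha+1)$, including the endpoint $\beta=\alpha+1$,*

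$$
\mathbb E[W_1(\widehat p,p_{\rm data})]=\mathcal O\Big(n^{\varepsilon}\big(n^{-\frac12}\vee n^{-\frac{\alpha+1}{2\alpha+d}}\big)\Big).
$$

## 4 Technical Highlights

**Changing the target of score estimation.** Displacing the manifold by $\delta$ changes the normal part of the score by about $\delta/\sigma^2$. Polynomials at scale $h$ locate a $\beta$-smooth manifold only to accuracy $h^\beta$. When $\beta$ is close to $\alpha+1$, the ratio $h^\beta/\sigma^2$ diverges.

The first fit removes this obstacle. Its denoiser is smooth at scale $H$ along the manifold and contracts normal directions by a power of $n$. Iterating it erases the fine roughness of $\mathcal M$ while moving points by only $\mathcal O(\sigma)$. Iterative denoising of manifolds goes back to Hein and Maier (2006). Our analysis uses the graph transform of invariant manifold theory (Fenichel, 1971).

**Cancellation of the singular variance.** The regression residual is of size $1/\sigma$. Its leading term at a data point $x$, however, is $P_xZ/\sigma$, where $P_x$ projects onto the tangent space. For a vector field $V$, Gaussian integration by parts gives

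$$
\sigma^{-1}\mathbb E[V(x+\sigma Z)\cdot P_xZ]=\mathbb E\,{\rm tr}\big(P_x\nabla V(x+\sigma Z)\big). \tag{4}
$$

This is a tangential form of the identity behind score matching (Hyvärinen, 2005). In a thin tube, differentiating a polynomial can cost a factor $1/\sigma$ in normal directions, but only $1/h$ in tangential directions. The normal derivatives do not appear in (4). Together, the two observations give the following lemma, proved in Appendix C.

**Lemma 1.** *Let $N=\Phi(\mathcal M)$ and $\nu=\Phi_\#p_{\rm data}$. Except with probability smaller than every power of $n^{-1}$, there is a distribution $\widetilde\nu$ on $N$, independent of the third block, with $d\nu/d\widetilde\nu=1+\mathcal O(h^\alpha)$ and the following property. If $\widetilde S$ is the score of $\widetilde\nu*\mathcal N(0,\sigma^2I_D)$, every expert of the second fit satisfies*

$$
\|\widehat q_j(y)-\widetilde S(y)\|=\widetilde{\mathcal O}(h^{\alpha-1})
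\quad\text{for all }y\in\mathbb B_{3h}(c_j)\text{ with }{\rm dist}(y,N)\le\sigma\log n.
$$

*Moreover, $\widehat q_j$ and $\nabla\widehat q_j$ are bounded by a power of $n$ on $\mathbb B_{3h}(c_j)$.*

For $\alpha>1$, the bound $h^{\alpha-1}$ is the classical rate for estimating the gradient of a density on $\mathbb R^d$. It does not involve $\sigma$.

**From score error to distribution error.** The $W_1$ rate $h^{\alpha+1}$ is smaller than this score error by a factor $h^2$. In Theorem 1, that factor is the running time. In Theorem 2, it comes from the normal equations of (2), which make the score error nearly orthogonal to smooth vector fields. We exploit this through a Poisson equation on $\mathcal M$, as in the Aubin–Nitsche argument for finite elements.

## 5 Discussion

On unknown manifolds, optimal rates require neither annealing nor noise adapted to the geometry. Several questions remain. Our estimator uses polynomial experts, and we make no claim about empirical risk minimization over the sparse ReLU networks of Tang and Yang (2024). We lose $n^\varepsilon$ at $\beta=\alpha+1$, and we do not attain the support recovery term $n^{-\beta\gamma/d}$ that dominates for small $\gamma$. The equilibrium result requires $\alpha\ge2$. Finally, our constants depend on the ambient dimension, and it would be useful to remove that dependence.

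# Supplementary Materials

**Notation:** Put $\mu=p_{\rm data}$ and $\ell=\log n$, and take $n$ large. We write $\lambda\phi=\int\phi\,d\lambda$ and use $|\cdot|$ for Euclidean norms. The relations $A\lesssim B$ and $A\lessapprox B$ mean $A=\mathcal O(B)$ and $A=\widetilde{\mathcal O}(B)$. A quantity is *negligible* if it is $\mathcal O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The loss is bounded, so such complements can be discarded.

In an expectation $\mathbb E_Z$ attached to a point $x$, we write $Y=x+\sigma Z$. Bounds stated for derivatives of every order have constants depending on the order, and only finitely many orders are used.

By (3), we have $H^\beta\ll\sigma\ll h\ll H$, with each ratio a power of $n$. Also,

$$
\sigma\le h^{\alpha+1},\qquad (nh^d)^{-1/2}=h^\alpha,\qquad (h/H)^k\le\sigma^3. \tag{5}
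$$

At any scale $r\in[h,H]$, there are $J\lesssim r^{-d}$ gates, and the balls $\mathbb B_{5r}(c_j)$ have bounded overlap. Moreover, $|\nabla^l\rho_j|\lesssim r^{-l}$, and $\rho_j\gtrsim1$ on $\mathbb B_{2r}(c_j)$. The first block is $h/2$-dense in $\mathcal M$ w.o.p. On that event, $\sum_j\rho_j=1$ within distance $r/2$ of $\mathcal M$.

The logical order of the proofs is Lemma C.1, Lemma A.1, Lemma A.2, Lemma 1, and then Appendix B.

## A Regularity of the Denoised Manifold

**Lemma A.1.** *The following hold w.o.p. over the first two blocks.*

1. *We have $\sup_{\mathcal M}|\Phi-{\rm id}|\lesssim\sigma$. The map $\Phi$ is a bijection from $\mathcal M$ onto a $C^{1,1}$ submanifold $N$, and its differential changes lengths by a factor $1+\mathcal O(\sigma/H)$.*
2. *In coordinates at any $x_0\in\mathcal M$, there are functions $a_N$ and $g$ on $\{|u|\le9H\}$ with the following properties. The graph of $a_N$ lies in $N$ and contains $N\cap\mathbb B_{8H}(x_0)$. The function $g$ is smooth, and*

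$$
\begin{gathered}
|a_N-g|+|\nabla(a_N-g)|\le\sigma^5,\\
|\nabla^l(g-a)|\lesssim\sigma H^{-l}\quad(l\le2),\qquad
|\nabla^lg|\lesssim1+\sigma H^{-l}\quad(\text{all }l).
\end{gathered}
$$

We condition on the first two blocks and assume these conclusions. The denoised third block is an i.i.d. sample from $\nu=\Phi_\#\mu$. Denote its empirical measure by $\nu_n$.

**Definition (Reference distribution):** Extend $f$ to an $\alpha$-Hölder function on $\mathbb R^D$ by making it constant in $v$ in finitely many charts and using a partition of unity. Convolve it with a smooth, compactly supported kernel of order at least $\alpha$ and bandwidth $h$. The result $\widetilde f$ is bounded below near $\mathcal M$ and satisfies

$$
|\widetilde f-f|\lesssim h^\alpha,\qquad |\nabla^l\widetilde f|\lesssim1+h^{\alpha-l}.
$$

If $\alpha\ge2$, then also $|\nabla\widetilde f-\nabla f|\lesssim h$. Let $\widetilde\nu$ be the probability measure proportional to $\widetilde f\,{\rm vol}_N$. Lemma A.1 and $\sigma/h\le h^\alpha$ give

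$$
d\nu/d\widetilde\nu=1+\mathcal O(h^\alpha). \tag{6}
$$

Set

$$
\widetilde p=\widetilde\nu*\mathcal N(0,\sigma^2I_D),\qquad
\widetilde S=\nabla\log\widetilde p,\qquad
\widetilde L=\Delta+\widetilde S\cdot\nabla.
$$

By Tweedie's formula, $\widetilde D(y)=y+\sigma^2\widetilde S(y)$ is the posterior mean of $X\sim\widetilde\nu$ given $X+\sigma Z=y$. Its derivatives are rescaled posterior cumulants of a bounded variable. Hence $\nabla\widetilde D\succeq0$, and $\widetilde D$ and its first two derivatives are globally bounded by $n^C$.

Finally, let $\mathcal T_s=\{y:{\rm dist}(y,N)\le s\sigma\ell\}$ and $\mathcal T=\mathcal T_1$. For fixed $s>0$, the mass $\widetilde p(\mathcal T_s^c)$ is negligible.

The next lemma is a version, with derivative bounds, of the Laplace expansion of the score; compare Li et al. (2025).

**Lemma A.2.** *Fix $x_0\in\mathcal M$, and let $\pi$ be the nearest-point projection onto the graph of $g$. There is a smooth function $\Lambda$ on $\mathbb B_H(x_0)$ with the following properties.*

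1. *On $\mathbb B_H(x_0)$, for $l\ge1$, we have $|\nabla^l\pi|\lesssim H^{1-l}$ and $|\nabla^l\Lambda|\lesssim H^{-l}+h^{\alpha-l}\lesssim h^{-l}$.*
2. *Set $S^\circ(y)=(\pi(y)-y)/\sigma^2+\nabla\Lambda(y)$. On $\mathcal T\cap\mathbb B_H(x_0)$,*

$$
|\nabla^l(\widetilde S-S^\circ)|\lessapprox\sigma\quad(l\le2),\qquad
\widetilde p(y)\asymp\sigma^{d-D}e^{-{\rm dist}(y,N)^2/(2\sigma^2)}.
$$

3. *On the graph of $g$, the tangential part of $\nabla\Lambda-\nabla\log\widetilde f$ is $\mathcal O(\sigma/h^2)$.*

Let $P_x$ be the orthogonal projection onto $T_xN$. For $x\in N$ and $|z|\le\ell$, choose $x_0$ within $\mathcal O(\sigma)$ of $x$. Taylor's formula and Lemma A.1 give $\pi(x+\sigma z)=x+\sigma P_xz+\widetilde{\mathcal O}(\sigma^2/H)$. Therefore

$$
\widetilde S(x+\sigma z)+z/\sigma=P_xz/\sigma+\widetilde{\mathcal O}(1/h). \tag{7}
$$

For a $C^1$ vector field with $|V|+|\nabla V|\le n^C$, define

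$$
\psi[V](x)=\mathbb E_Z\big[V(Y)\cdot(\widetilde S(Y)+Z/\sigma)\big]
=\mathbb E_Z\big[({\rm div}\,V+\widetilde S\cdot V)(Y)\big].
$$

Integration by parts gives $\widetilde\nu\psi[V]=0$. Combining (4) and (7), we obtain, up to a negligible term,

$$
|\psi[V](x)|\lessapprox\mathbb E_Z\big|{\rm tr}(P_x\nabla V(Y))\big|+h^{-1}\mathbb E_Z|V(Y)|,\qquad x\in N. \tag{8}
$$

## B Proofs of Main Results

Let $\mathcal H_\gamma$ consist of the measurable functions on $\mathbb R^D$ with oscillation at most $4$, with $\mu\phi=0$, and with $\gamma$-Hölder constant at most one on $\mathbb B_2(0)$. For a signed measure, put $\|\lambda\|_\gamma=\sup_{\phi\in\mathcal H_\gamma}|\lambda\phi|$. The truncation in the definition of $\widehat p$ gives

$$
d_\gamma(\widehat p,\mu)\le\|{\rm Law}(Y_T)-\mu\|_\gamma.
$$

By Lemma A.1,

$$
\|\nu-\mu\|_\gamma+\|\widetilde p-\widetilde\nu\|_\gamma\lesssim\sigma^\gamma. \tag{9}
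$$

Note that $\mathcal R_\gamma\asymp n^{-1/2}+h^{\alpha+\gamma}+\sigma^\gamma$. We use three lemmas, proved in Appendix D.

**Lemma B.1 (Confinement).** *Consider (1) with drift $\widetilde S+e$, where $e$ is smooth and compactly supported and $\|e\|_\infty\le1/\sigma$. From any point of $\mathcal T_{1/4}$, the probability of reaching the boundary of $\mathcal T_{1/2}$ by time $n$ is negligible.*

**Lemma B.2 (Local Poincaré inequality).** *For a centre $c_j$ at scale $r\in[h,H]$, let $N_j$ be the graph of $a_N$ over $\{|u|\le4r\}$ in coordinates at $c_j$. If $X\sim\widetilde\nu$, the conditional law of $X+\sigma Z$ given $X\in N_j$ has Poincaré constant $\mathcal O(r^2)$.*

**Lemma B.3 (Coarse scales).** *Let $\Omega$ be the union of the $\mathcal O(h^{-d})$ dyadic cubes of a fixed side length $\asymp h$ that meet $\mathcal T$. On each such cube, let $\phi_h$ equal the value of $\phi$ at a fixed point of the cube in $\mathcal T$. Set $\phi_h=0$ off $\Omega$. For every Markov kernel $K$ independent of the third block,*

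$$
\mathbb E\sup_{\phi\in\mathcal H_\gamma}|(\nu_n-\nu)K\phi_h|\lessapprox n^{-1/2}+h^{\alpha+\gamma}.
$$

Work on the event of Lemma 1. Let $e$ be $\widehat S-\widetilde S$ multiplied by a smooth cutoff that equals one on $\mathcal T_{1/2}$ and is supported in $\mathcal T$. Then

$$
\|e\|_\infty\lessapprox h^{\alpha-1}. \tag{10}
$$

In both theorems, $p_0(\mathcal T_{1/4}^c)$ is negligible. For Theorem 2, this follows from the Cauchy–Schwarz inequality. By Lemma B.1, we may replace the drift $\widehat S$ by $\widetilde S+e$, at negligible cost in total variation. We do so below.

### B.1 Proof of Theorem 1

Let $X_t$ be the diffusion with generator $\widetilde L$. Write $\mathbb E_x$ for expectation when $X_0\sim\mathcal N(x,\sigma^2I_D)$, and let $K(x,\cdot)$ be the resulting law of $X_T$. Define $\widehat K$ in the same way for the drift $\widetilde S+e$. Then ${\rm Law}(Y_T)=\nu_n\widehat K$, and stationarity gives $\widetilde\nu K=\widetilde p$. Thus

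$$
\begin{aligned}
\nu_n\widehat K\phi-\mu\phi
={}&\nu_n(\widehat K-K)\phi+(\nu-\widetilde\nu)(K\phi-\phi)+(\nu_n-\nu)K\phi\\
&+(\widetilde p-\widetilde\nu)\phi+(\nu-\mu)\phi.
\end{aligned} \tag{11}
$$

The last two terms are bounded by (9).

*The first two terms.* Put $G(x)^2=\mathbb E_x[|X_T-x|^{2\gamma}\wedge1]$. Under stationarity, the spectral theorem gives

$$
\mathbb E|F(X_T)-F(X_0)|^2=2\langle F,(1-e^{T\widetilde L})F\rangle_{L^2(\widetilde p)}\le2T\int|\nabla F|^2d\widetilde p.
$$

Applying this to the coordinate functions yields $\widetilde\nu G\lesssim(T+\sigma^2)^{\gamma/2}\lessapprox h^\gamma$. Since $|K\phi-\phi|\lesssim G$ on $N$, (6) bounds the second term of (11) by $\widetilde{\mathcal O}(h^{\alpha+\gamma})$.

Let $R$ be the likelihood ratio of the two path laws. Girsanov's theorem and (10) give

$$
\mathbb E_x(R-1)^2\le e^{T\|e\|_\infty^2/2}-1\lessapprox h^{2\alpha}.
$$

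Hence, for every $x\in N$,

$$
|(\widehat K-K)\phi(x)|=\big|\mathbb E_x[(R-1)(\phi(X_T)-\phi(x))]\big|\lessapprox h^\alpha G(x).
$$

The function $G$ does not depend on the third block, so $\mathbb E[\nu_nG]=\nu G\lessapprox h^\gamma$. The first term therefore contributes $\widetilde{\mathcal O}(h^{\alpha+\gamma})$.

*The third term.* We bound the number of small eigenvalues through a mixture decomposition, as in Koehler et al. (2025). The patches $N_j$ at scale $h$ cover $N$ with bounded overlap. If $F$ has mean zero under all $J$ conditional laws in Lemma B.2, summing their Poincaré inequalities gives

$$
\int F^2d\widetilde p\lesssim h^2\int|\nabla F|^2d\widetilde p.
$$

Consequently, for some $c>0$, the spectral subspace of $-\widetilde L$ for $[0,ch^{-2})$ has dimension at most $J$. Let $(F_i)$ be an orthonormal basis of it.

Let $k_x$ be the density of $\mathcal N(x,\sigma^2I_D)$ relative to $\widetilde p$. Then $K(x,\cdot)$ has relative density $e^{T\widetilde L}k_x$. Jensen's inequality gives

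$$
\int\langle k_x,F_i\rangle^2d\widetilde\nu(x)=\int(\mathbb E_ZF_i(Y))^2d\widetilde\nu(x)\le1.
$$

If $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I_D)$, then also

$$
\int\|k_x\|_{L^2(\widetilde p)}^2d\widetilde\nu(x)\le\int\sup_{x\in N}\varphi_\sigma(y-x)\,dy\le n^C.
$$

It follows that

$$
\int\|e^{T\widetilde L}k_x\|_{L^2(\widetilde p)}^2d\widetilde\nu(x)\le J+n^Ce^{-2c\ell^2}\lesssim h^{-d}.
$$

By independence and (6),

$$
\mathbb E\|(\nu_n-\nu)K\|_{\rm TV}\lesssim(nh^d)^{-1/2}=h^\alpha.
$$

On $\Omega$ we have $|\phi-\phi_h|\lesssim h^\gamma$, while $\nu K(\Omega^c)\le2\widetilde p(\mathcal T^c)$ is negligible. Lemma B.3 now gives

$$
\mathbb E\|(\nu_n-\nu)K\|_\gamma\lessapprox n^{-1/2}+h^{\alpha+\gamma}.
$$

Substitution in (11) completes the proof. ∎

### B.2 Proof of Theorem 2

Here $\alpha\ge2$, so $\beta>3$, $\sigma\le h^3$ and $\|e\|_\infty\lessapprox h$.

*Step 1: the equilibrium law.* Applying Assumption C to functions extended constantly along normals gives the intrinsic Poincaré inequality on $\mathcal M$. By Lemma A.1 and (6), it transfers to $\widetilde\nu$. Gaussian convolution adds at most $\sigma^2$ to a Poincaré constant (Tang and Yang, 2024, Appendix D.6). Thus $\widetilde p$ has Poincaré constant $\mathcal O(1)$.

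The density $\zeta_t$ of $Y_t$ relative to $\widetilde p$ satisfies the weak Fokker–Planck equation

$$
\frac d{dt}\int\zeta_tF\,d\widetilde p=-\mathcal B(\zeta_t,F),\qquad
\mathcal B(\zeta,F)=\int(\nabla\zeta-\zeta e)\cdot\nabla F\,d\widetilde p.
$$

Since $\|e\|_\infty\to0$, we have $\mathcal B(F,F)\ge\frac12\|\nabla F\|_2^2$ for mean-zero $F\in H^1(\widetilde p)$. Here and below, $\|\cdot\|_2$ is the norm in $L^2(\widetilde p)$. The Lax–Milgram theorem and the energy inequality give a stationary density $\zeta$ with

$$
\mathcal B(\zeta,\cdot)=0,\qquad
\|\nabla\zeta\|_2\le2\|e\|_\infty\lessapprox h^{\alpha-1},\qquad
\|\zeta_t-\zeta\|_2\le e^{-ct}\|\zeta_0-\zeta\|_2. \tag{12}
$$

At negligible cost, condition $p_0$ on $\mathcal T_{1/4}$. On that set, $p_{{\rm data},\sigma}/\widetilde p\le e^{C\ell^2}$ by Lemma A.2, so $\|\zeta_0\|_2\le e^{C\ell^2}$. For $T\ge\ell^3$, the law of $Y_T$ is therefore negligibly far from $p_\infty=\zeta\widetilde p$.

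Put $\tau=\int|\zeta-1|\,d\widetilde p$. Since $\|\zeta\|_2\lesssim1$, functions bounded by $n^C(1+|y|)$ have negligible integrals over $\mathcal T_{1/2}^c$ under both $\widetilde p$ and $p_\infty$. We omit such terms.

*Step 2: a Poisson equation.* For $\phi\in\mathcal H_\gamma$, let $\Psi$ be the mean-zero solution of

$$
\Delta_{\mathcal M}\Psi+\nabla_{\mathcal M}\log f\cdot\nabla_{\mathcal M}\Psi=\phi.
$$

The Poincaré inequality gives existence and an $H^1$ bound. In charts, the equation is uniformly elliptic with Lipschitz coefficients and a $\gamma$-Hölder right side. Interior Schauder estimates show that $\|\Psi\|_{C^2}\lesssim1$ and that $\nabla^2\Psi$ has modulus of continuity $Cs^\gamma\log(1/s)$ for small $s$. See Gilbarg and Trudinger (2001), and Wang (2006) for $\gamma=1$. Extend $\Psi$ to $\mathbb R^D$ with the same bounds, as we did for $f$, and set $U=\Psi\circ\widetilde D$.

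We claim that

$$
|\nabla U|\lesssim1,\qquad |\widetilde LU-\phi|\lessapprox h+\sigma^\gamma\qquad\text{on }\mathcal T. \tag{13}
$$

We also claim that, for each centre at scale $h$, there is $w_j\in\mathcal P_k$, bounded by a constant on $\mathbb B_{3h}(c_j)$, such that

$$
|w_j-\nabla U|+h|\nabla(w_j-\nabla U)|\lessapprox h^{1+\gamma}
\qquad\text{on }\mathcal T\cap\mathbb B_{3h}(c_j). \tag{14}
$$

To prove these claims, apply Lemma A.2 at $c_j$ and put $U^\circ=\Psi\circ\pi$. On $\mathcal T\cap\mathbb B_{3h}(c_j)$, we have $|\nabla^l(\widetilde D-\pi)|\lessapprox\sigma^2h^{-1-l}$ for $l\le2$. Hence

$$
|\nabla(U-U^\circ)|\lessapprox\sigma h,\qquad
|\nabla^2(U-U^\circ)|\lessapprox\sigma^\gamma.
$$

Since $|\widetilde S|\lessapprox1/\sigma$ there, it suffices to prove both claims for $U^\circ$.

The gradient of $U^\circ$ is bounded and is orthogonal to $\pi(y)-y$. The singular part of the drift therefore drops out:

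$$
\widetilde LU^\circ=\Delta U^\circ+\nabla\Lambda\cdot\nabla U^\circ+\widetilde{\mathcal O}(\sigma).
$$

Moving from $y$ to $\pi(y)$ leaves the point at which derivatives of $\Psi$ are evaluated unchanged. By Lemma A.2, it changes the right side by $\widetilde{\mathcal O}(\sigma/h^2)=\widetilde{\mathcal O}(h)$.

On the graph of $g$, the quantities $\nabla U^\circ$ and $\Delta U^\circ$ are the intrinsic gradient and Laplacian of $\Psi$. Part 3 of Lemma A.2 thus gives

$$
\widetilde LU^\circ(y)=\big[{\rm tr}(P\nabla^2\Psi)+\mathbf m\cdot\nabla\Psi+\nabla\log\widetilde f\cdot P\nabla\Psi\big](\pi(y))+\widetilde{\mathcal O}(h),
$$

where $P$ is the tangent projection and $\mathbf m$ is the mean curvature vector of that graph. Both are smooth functions of $(\nabla g,\nabla^2g)$.

By Lemma A.1, $g-a$ is $\mathcal O(\sigma)$ uniformly and $\mathcal O(h)$ in $C^2$. Replacing $(g,\widetilde f)$ by $(a,f)$, at the same coordinate $u$, therefore costs $\widetilde{\mathcal O}(h+\sigma^\gamma)$. The resulting expression equals $\phi$ at a point of $\mathcal M$ within $\widetilde{\mathcal O}(\sigma)$ of $y$. This proves (13).

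For (14), let $\Psi_j$ be the quadratic Taylor polynomial of $\Psi$ at $c_j$. The first two derivatives of $(\Psi-\Psi_j)\circ\pi$ are $\widetilde{\mathcal O}(h^{1+\gamma})$ and $\widetilde{\mathcal O}(h^\gamma)$ on $\mathbb B_{3h}(c_j)$. Let $w_j$ be the degree-$k$ Taylor polynomial of $\nabla(\Psi_j\circ\pi)$ at $c_j$. Its remainder contributes $\mathcal O((h/H)^{k+1})=\mathcal O(\sigma^3)$ to (14).

*Step 3: the normal equations.* Stationarity gives

$$
\int(\widetilde LU+e\cdot\nabla U)\,dp_\infty=0,\qquad \int\widetilde LU\,d\widetilde p=0.
$$

Together with (13) and $\|e\|_\infty\lessapprox h$, these imply

$$
(p_\infty-\widetilde p)\phi=-\int e\cdot\nabla U\,d\widetilde p+\widetilde{\mathcal O}(h\tau+\sigma^\gamma). \tag{15}
$$

Define

$$
\Xi_\phi(x)=\sum_j\mathbb E_Z\big[\rho_j(Y)\,w_j(Y)\cdot(\widehat q_j(Y)+Z/\sigma)\big].
$$

The normal equations of (2) give $\nu_n\Xi_\phi=0$. Tweedie's formula, Lemma 1 and (14) give

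$$
\widetilde\nu\Xi_\phi=\sum_j\int\rho_j\,w_j\cdot(\widehat q_j-\widetilde S)\,d\widetilde p
=\int e\cdot\nabla U\,d\widetilde p+\widetilde{\mathcal O}(h^{\alpha+\gamma}). \tag{16}
$$

Let $V=\sum_j\rho_jw_j$. On $N$, Lemma 1 gives $\Xi_\phi=\psi[V]+\widetilde{\mathcal O}(h)$. By (8) and (14), we have $|\psi[V-\nabla U]|\lessapprox h^\gamma$. Finally, $\psi[\nabla U](x)=\mathbb E_Z\widetilde LU(Y)$. Thus (13) yields

$$
\sup_N|\Xi_\phi-\phi|\lessapprox h^\gamma. \tag{17}
$$

By (6) and (17),

$$
-\widetilde\nu\Xi_\phi=(\nu_n-\widetilde\nu)\Xi_\phi
=(\nu_n-\nu)\Xi_\phi+(\nu-\widetilde\nu)\phi+\widetilde{\mathcal O}(h^{\alpha+\gamma}).
$$

Combining this with (9), (15) and (16), we obtain

$$
(p_\infty-\nu)\phi=(\nu_n-\nu)\Xi_\phi+\widetilde{\mathcal O}(h\tau+h^{\alpha+\gamma}+\sigma^\gamma). \tag{18}
$$

Although $\Xi_\phi$ depends on the third block, $\Xi_\phi-\phi_h$ lies in a linear space that does not. This space is spanned by the cube indicators and by the functions $\mathbb E_Z[\rho_j(Y)q(Y)]$ and $\mathbb E_Z[\rho_j(Y)q(Y)Z_l]$, where $q$ is a monomial of degree at most $2k$. Its dimension is $\mathcal O(h^{-d})$.

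For an $L^2(\nu)$-orthonormal basis $(B_i)$ of this space, put $Q^2=\sum_i((\nu_n-\nu)B_i)^2$. Then $\mathbb EQ\lesssim(nh^d)^{-1/2}=h^\alpha$. By (17),

$$
|(\nu_n-\nu)(\Xi_\phi-\phi_h)|\lessapprox h^\gamma Q
$$

simultaneously for all $\phi$. Lemma B.3, with $K$ the identity, now turns (18) into

$$
\|p_\infty-\nu\|_\gamma\le\ell^{C}(\mathcal Z_\gamma+h\tau),\qquad
\mathbb E\mathcal Z_\gamma\lessapprox\mathcal R_\gamma, \tag{19}
$$

for a nonnegative random variable $\mathcal Z_\gamma$.

*Step 4: bounding $\tau$.* Take gates $\rho_j$ and patches $N_j$ at a scale $r\in[h,H]$. Let $X\sim\widetilde\nu$ and $Y=X+\sigma Z$, and put $\bar\zeta_j=\mathbb E[\zeta(Y)\mid X\in N_j]$. On $N$, we have $\sum_j\rho_j=1$ and $\rho_j\le\mathbf 1_{N_j}$. Lemma B.2 and Cauchy–Schwarz give

$$
A:=\sum_j\mathbb E\big[\rho_j(X)|\zeta(Y)-\bar\zeta_j|\big]\lesssim r\|\nabla\zeta\|_2.
$$

The triangle inequality gives

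$$
\tau\le2A+\sum_j\big|\mathbb E[\rho_j(X)(\zeta(Y)-1)]\big|
=2A+\mathbb E[F(X)(\zeta(Y)-1)],
$$

where $F=\sum_j\pm\rho_j$ for suitable signs. This function is bounded by one and is $\mathcal O(1/r)$-Lipschitz. Hence $\mathbb E[F(X)\zeta(Y)]=p_\infty F+\mathcal O(\sigma/r)$ and $\mathbb EF(X)=\nu F+\mathcal O(h^\alpha)$. Therefore

$$
\tau\lesssim r\|\nabla\zeta\|_2+r^{-1}\|p_\infty-\nu\|_1+h^\alpha,
$$

where $\|\cdot\|_1$ is the norm $\|\cdot\|_\gamma$ at $\gamma=1$.

Insert (19) with $\gamma=1$, and take $r=h\ell^{C'}$ with $C'$ large enough to absorb the term containing $\tau$. By (12), $\tau\lessapprox h^\alpha+\mathcal Z_1/h$. Substituting this into (19) gives

$$
\|p_\infty-\nu\|_\gamma\lessapprox\mathcal Z_\gamma+\mathcal Z_1+h^{\alpha+1}.
$$

Since $\mathcal R_1\le\mathcal R_\gamma$, taking expectations and using (9) proves the theorem. ∎

### B.3 Proof of Proposition 1

The solution of (2) does not depend on the basis of $\mathcal P_k$, so use a basis orthonormal for the norm $\|\cdot\|_*$ of Lemma C.1. The Gram matrix has smallest eigenvalue at least a constant times $r^d$. The terms averaged in the normal equations are bounded by $n^C(1+|Z|)$.

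For any prescribed $A$, polynomially many draws therefore give the exact solution to accuracy $n^{-A}$ in $\|\cdot\|_*$, w.o.p. For the first fit, this preserves (23), which is the only property of that fit used in Lemma A.1. For the second fit, it changes the drift uniformly by at most $n^{C-A}$.

By Lemma 1, $\widehat S$ is globally bounded and Lipschitz with constants $n^C$. For step size $\Delta t$, Girsanov's theorem bounds the relative entropy between the interpolated Euler scheme and (1) by $Tn^C(n^{-2A}+\Delta t)$. This is at most $n^{-2}$ for large $A$ and $C_1$. Pinsker's inequality finishes the proof. ∎

### B.4 Proof of Corollary 1

At scale $r=n^{-1/(2D)}$, the number of centres satisfies $J\asymp r^{-d}$ w.o.p. Rounding $\log J/\log(1/r)$ therefore recovers $d$.

We select the smoothness by the method of Lepski (1991). Put $\alpha_i=i\varepsilon/3$ for $0\le i\le3\bar\alpha/\varepsilon$. For $i\ge1$, let $\widehat p_i$ be the model of Theorem 1 tuned for $\alpha_i$, with $b=\alpha_i+1$ and manifold smoothness $2\vee(\alpha_i+1+\varepsilon/3)$. Let $\widehat p_0$ be the empirical distribution. Its risk is $\widetilde{\mathcal O}(n^{-1/2}\vee n^{-1/d})$, by the dyadic argument of Lemma B.3. Define the nonincreasing sequence

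$$
R_i=n^{\varepsilon/3}\big(n^{-1/2}\vee n^{-(\alpha_i+1)/(2\alpha_i+d)}\big).
$$

Select the largest $i$ such that $W_1(\widehat p_i,\widehat p_l)\le2R_l$ for all $l\le i$.

Let $i^*$ be the largest index with $\alpha_i+\varepsilon/3\le\alpha$, or zero if there is none. The random quantities $\nu_nG$ and $\|(\nu_n-\nu)K\|_1$ in Appendix B.1 have bounded differences $\mathcal O(1/n)$, as does $W_1(\widehat p_0,\mu)$. McDiarmid's inequality gives $W_1(\widehat p_l,\mu)\le R_l$ for all $l\le i^*$, w.o.p.

The selected index is then at least $i^*$, and its error is at most $3R_{i^*}$. Finally, $\alpha-\alpha_{i^*}\le2\varepsilon/3$, and the exponent $\frac12\wedge\frac{\alpha+1}{2\alpha+d}$ is 1-Lipschitz in $\alpha$. ∎

## C Proof of Lemma 1

### C.1 Polynomials in a thin tube

The following setting covers both fits. Equivalence of norms for polynomials on local patches is also central in Aamari and Levrard (2019). Here we rescale tangential and normal directions differently.

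Let $c$ be a centre at scale $r\in\{h,H\}$ with gate $\rho$, and use coordinates at $c$. Let $\lambda$ be a probability measure whose restriction to $\mathbb B_{4r}(c)$ lies on a graph $v=a_\lambda(u)$, with density in $u$ bounded above and below. Let $P_x$ project onto the tangent space of this graph. Suppose that a polynomial $t$ of bounded degree satisfies, on $\{|u|\le4r\}$,

$$
|a_\lambda-t|+r|\nabla(a_\lambda-t)|\le\sigma,\qquad
|t|/r+|\nabla t|=o(1),\qquad |\nabla^2t|\lesssim1/r. \tag{20}
$$

Define the bijection

$$
\Gamma(\xi,\eta)=(r\xi,\ t(r\xi)+\sigma\eta).
$$

For $w\in\mathcal P_k$, let $\|w\|_*$ be the Euclidean norm of the coefficients of $w\circ\Gamma$. This polynomial has bounded degree, and its degree in $\eta$ is at most $k$.

On $\mathbb B_{3r}(c)$, we have $|w|+|\nabla w|\le n^C\|w\|_*$. A point $x\notin\mathbb B_{4r}(c)$ reaches the support of $\rho$ only if $|Z|\ge r/\sigma$. Such points contribute negligibly to all expectations below, relative to the norms of the polynomials involved, and we omit them.

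**Lemma C.1.** *In this setting, the following hold.*

1. *For $x\in{\rm supp}\,\lambda\cap\mathbb B_{4r}(c)$, $y=x+\sigma z\in\mathbb B_{3r}(c)$ and $w\in\mathcal P_k$,*

$$
|w(y)|+r\big|{\rm tr}(P_x\nabla(\rho w)(y))\big|\lesssim(1+|z|)^{k+1}\|w\|_*.
$$

2. *Let $\lambda_n$ be the empirical measure of $n$ independent draws from $\lambda$. Then, w.o.p., $\lambda_n(\mathbb B_{4r}(c))\lesssim r^d$ and*

$$
\lambda_n\mathbb E_Z[\rho(Y)|w(Y)|^2]\gtrsim r^d\|w\|_*^2\qquad\text{for all }w\in\mathcal P_k.
$$

*Proof.* By (20), the coordinates $(\xi,\eta)=\Gamma^{-1}(y)$ satisfy $|\xi|\le3$ and $|\eta|\lesssim1+|z|$. Thus $w\circ\Gamma$ and its first derivatives are $\mathcal O((1+|z|)^k\|w\|_*)$ there.

A unit tangent vector at $x$ has the form $(s,\nabla a_\lambda(u_x)s)$ with $|s|\le1$. The derivative of $\Gamma^{-1}$ at $y$ in that direction is

$$
\Big(\frac sr,\ \frac{(\nabla a_\lambda(u_x)-\nabla t(u_y))s}{\sigma}\Big)=\mathcal O\Big(\frac{1+|z|}r\Big),
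$$

by (20) and $|u_x-u_y|\le\sigma|z|$. Together with $|\nabla\rho|\lesssim1/r$, this proves part 1.

On $\Gamma(\{|\xi|\le1,|\eta|\le1\})$, we have $\rho\gtrsim1$, and the density of $\lambda*\mathcal N(0,\sigma^2I_D)$ is at least a constant times $\sigma^{d-D}$. The Jacobian of $\Gamma$ is $r^d\sigma^{D-d}$. Equivalence of norms on polynomials of bounded degree gives the lower bound in part 2 with $\lambda$ in place of $\lambda_n$.

In a $\|\cdot\|_*$-orthonormal basis, each Gram entry is an average of bounded variables with variance $\mathcal O(r^d)$, by part 1. Since $nr^d$ is a positive power of $n$, Bernstein's inequality shows that each entry deviates by $o(r^d)$ w.o.p. The same inequality bounds $\lambda_n(\mathbb B_{4r}(c))$. ∎

### C.2 The second fit

The claim about $d\nu/d\widetilde\nu$ is (6). Fix a centre $c_j$ at scale $h$, and apply Lemmas A.1 and A.2 with $x_0=c_j$. Let $t$ be the degree-$k$ Taylor polynomial of $g$ at zero. On $\{|u|\le4h\}$,

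$$
|g-t|+h|\nabla(g-t)|\lesssim(h/H)^{k+1}\le\sigma^3.
$$

Thus (20) holds for $\lambda=\nu$ and $r=h$.

Let $s_j\in\mathcal P_k$ be the Taylor polynomial of $S^\circ$ at $c_j$. By Lemma A.2 and (5), on $\mathbb B_{3h}(c_j)$,

$$
|s_j-S^\circ|\lesssim h^{k+1}\big(\sigma^{-2}H^{-k}+H^{-k-2}+h^{\alpha-k-2}\big)\lesssim h^{\alpha-1}.
$$

Hence $|s_j-\widetilde S|\lessapprox h^{\alpha-1}$ on $\mathcal T\cap\mathbb B_{3h}(c_j)$. Testing the normal equations against $w=\widehat q_j-s_j$ gives

$$
\nu_n\mathbb E_Z[(\rho_j|w|^2)(Y)]
=-\nu_n\psi[\rho_jw]+\nu_n\mathbb E_Z\big[(\rho_jw\cdot(\widetilde S-s_j))(Y)\big]. \tag{21}
$$

By Lemma C.1, the left side is at least a constant times $h^d\|w\|_*^2$, and the last term is $\widetilde{\mathcal O}(h^{d+\alpha-1}\|w\|_*)$.

Let $w'$ be an element of a $\|\cdot\|_*$-orthonormal basis. By (8) and Lemma C.1, the function $\psi[\rho_jw']$ is $\widetilde{\mathcal O}(1/h)$ on $N\cap\mathbb B_{4h}(c_j)$ and negligible elsewhere on $N$. Its $\widetilde\nu$-mean is zero. Therefore (6) and Bernstein's inequality give, w.o.p.,

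$$
|\nu_n\psi[\rho_jw']|\lessapprox h^{-1}\big(h^{d+\alpha}+\sqrt{h^d/n}+1/n\big)\lesssim h^{d+\alpha-1}.
$$

By linearity, $|\nu_n\psi[\rho_jw]|\lessapprox h^{d+\alpha-1}\|w\|_*$ for all $w$. Equation (21) yields

$$
\|\widehat q_j-s_j\|_*\lessapprox h^{\alpha-1}.
$$

Points of $\mathcal T\cap\mathbb B_{3h}(c_j)$ have $|\xi|\le3$ and $|\eta|\lesssim\ell$, so the uniform estimate in Lemma 1 follows. The polynomial bounds on $\widehat q_j$ and $\nabla\widehat q_j$ follow from those on $s_j$ and $w$. A union bound over $j$ completes the proof. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma A.1

In coordinates at $x_0$, let $t$ be the Taylor polynomial of $a$ of the largest degree below $\beta$. For $|u|\lesssim H$,

$$
|\nabla^l(a-t)|\lesssim H^{\beta-l},\qquad l\le2.
$$

When $\beta=2$, second derivative bounds are understood as Lipschitz bounds on the gradient. If $m=0$ and $\beta\ge11b$, take $a_N=a$ and $g=t$. The lemma then follows from $H^{\beta-1}=o(\sigma^5)$. Otherwise, put

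$$
\delta=H^\beta+\sigma^2/H,\qquad
\vartheta=\delta/\sigma\lesssim h^{\alpha\wedge\frac{\beta-b}2}.
$$

*Accuracy of the first fit.* Let $\pi_t$ be the nearest-point projection onto the graph of $t$. Its derivatives of every order are bounded on a fixed ball around $x_0$. Let $q_{x_0}\in\mathcal P_k$ be its Taylor polynomial at $x_0$.

For $x=(u,a(u))$, expand $\pi_t$ around $(u,t(u))$, where it fixes the point and its differential is the tangent projection. Since $k\ge\beta$, we obtain

$$
q_{x_0}(x+\sigma z)=x+\sigma P_xz+\mathcal O(\delta(1+|z|^2)) \tag{22}
$$

whenever $x\in\mathcal M$ and $x+\sigma z$ lie within $\mathcal O(H)$ of $x_0$. In this proof, $P_x$ projects onto $T_x\mathcal M$.

Take $x_0=c_j$, a centre at scale $H$. Condition (20) holds with $\lambda=\mu$. Let $\mu_n$ be the empirical measure of the second block. The polynomial $\widehat D_j={\rm id}+\sigma^2\widehat q_j$ minimizes $\mu_n\mathbb E_Z[\rho_j(Y)|q(Y)-x|^2]$ over $q\in\mathcal P_k$. Test its normal equations against $w=\widehat D_j-q_{c_j}$. By (22), (4) and Lemma C.1,

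$$
H^d\|w\|_*^2\lesssim\big|\mu_n\mathbb E_Z[\rho_j(Y)w(Y)\cdot(q_{c_j}(Y)-x)]\big|
\lesssim H^d(\sigma^2/H+\delta)\|w\|_*.
$$

Thus, w.o.p. and for every $j$,

$$
\|\widehat D_j-q_{c_j}\|_*\lesssim\delta. \tag{23}
$$

*The denoiser in rescaled coordinates.* Now take any $x_0\in\mathcal M$, and define $\Gamma$ at $x_0$ using $t$ and $r=H$. Work on $\mathcal D=\{|\xi|\le10,|\eta|\le1\}$. Points $y\in\Gamma(\mathcal D)$ lie within $2\sigma$ of $\mathcal M$.

Apply (22) with $x$ the nearest point of $\mathcal M$ to $y$, so that $P_xz=0$. It shows that $q_{x_0}(y)$ and $q_{c_j}(y)$ both equal $x+\mathcal O(\delta)$, for every centre within $\mathcal O(H)$ of $x_0$. By (23), the polynomial $(\widehat D_j-q_{x_0})\circ\Gamma$ is $\mathcal O(\delta)$ on $\mathcal D$. Equivalence of norms gives the same bound for all its derivatives.

The functions $\rho_j\circ\Gamma$ have bounded derivatives and sum to one on $\mathcal D$. Also, $(q_{x_0}-\pi_t)\circ\Gamma$ is $\mathcal O(H^{k+1})$ in every $C^l$. Therefore

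$$
\widehat D\circ\Gamma=\pi_t\circ\Gamma+\mathcal O(\delta)\qquad\text{in every }C^l(\mathcal D).
$$

Since $\pi_t$ fixes $\Gamma(\xi,0)$, we can write $\pi_t\circ\Gamma=(u',t(u'))$, where $u'=H\xi+\mathcal O(\sigma)$ in every $C^l$. It follows that

$$
\Gamma^{-1}\circ\widehat D\circ\Gamma(\xi,\eta)
=\Big(\xi+\frac\sigma HE_1(\xi,\eta),\ \vartheta E_2(\xi,\eta)\Big), \tag{24}
$$

with $E_1$ and $E_2$ bounded in every $C^l(\mathcal D)$.

*Graph transform.* Suppose $\|\varphi\|_{C^l}\le1$ for some $l\ge1$. The map

$$
\xi\longmapsto\xi+(\sigma/H)E_1(\xi,\varphi(\xi))
$$

is within $\mathcal O(\sigma/H)$ of the identity in $C^l$. It is injective, and its image contains a ball whose radius is smaller by $\mathcal O(\sigma/H)$. Thus (24) maps the graph $\eta=\varphi(\xi)$ to the graph of a function $\mathcal G\varphi$ with $\|\mathcal G\varphi\|_{C^l}\lesssim\vartheta$. The same holds in $C^{1,1}$.

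For two such functions, the preimages $\xi_1,\xi_2$ of a given first coordinate satisfy $|\xi_1-\xi_2|\lesssim(\sigma/H)\|\varphi_1-\varphi_2\|_\infty$. Hence

$$
\|\mathcal G\varphi_1-\mathcal G\varphi_2\|_\infty\lesssim\vartheta\|\varphi_1-\varphi_2\|_\infty.
$$

The manifold $\mathcal M$ corresponds to $\varphi_0=(a-t)(H\,\cdot)/\sigma$, whose $C^{1,1}$ norm is $\mathcal O(\vartheta)$. On $\{|u|\le9H\}$, define

$$
a_N(u)=t(u)+\sigma(\mathcal G^m\varphi_0)(u/H),\qquad
g(u)=t(u)+\sigma(\mathcal G^m0)(u/H).
$$

The stated bounds on $g$ and $g-a$ follow from the $C^l$ bounds on the graph transform. By the choice of $m$,

$$
|a_N-g|\lesssim\sigma\vartheta^m\lesssim\sigma^{13},\qquad
|\nabla^2(a_N-g)|\lesssim\sigma/H^2.
$$

Interpolation gives $|\nabla(a_N-g)|\lesssim\sigma^7/H\le\sigma^6$.

Finally, (24) shows that $\Phi$ moves points of $\mathcal M$ by $\mathcal O(\sigma)$. In the coordinate $u$, its derivative is $I+\mathcal O(\sigma/H)$, and $\nabla a_N-\nabla a=\mathcal O(\sigma/H)$. This proves the claim about lengths. Since the displacement bound holds on all of $\mathcal M$, only the local graph can be mapped into $\mathbb B_{8H}(x_0)$. This proves global injectivity and the description of $N\cap\mathbb B_{8H}(x_0)$. ∎

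### D.2 Proof of Lemma A.2

Let $G(u)=(u,g(u))$. By Lemma A.1, the rescaled function $g(H\,\cdot)/H$ is $o(1)$ in every $C^l$. For $y\in\mathbb B_H(x_0)$, the function $u\mapsto|y-G(u)|^2$ therefore has Hessian $2I+o(1)$. It has a unique minimizer $u^*(y)$, with $|u^*(y)|\le2H$. The implicit function theorem in rescaled variables gives $|\nabla^lu^*|+|\nabla^l\pi|\lesssim H^{1-l}$.

Taylor's formula with integral remainder gives, for $|w|\le H$,

$$
|y-G(u^*(y)+w)|^2=|y-\pi(y)|^2+w^\top A(y,w)w,
$$

where $A=I+o(1)$ and $|\nabla^lA|\lesssim H^{-l}$.

Put $Q=(\widetilde f\circ G)\sqrt{\det(\nabla G^\top\nabla G)}$. Let $\chi$ be a smooth cutoff on $\mathbb R^d$ that equals one on $\mathbb B_{1/2}(0)$ and is supported in $\mathbb B_1(0)$. Define

$$
p^\circ(y)=\int e^{-|y-G(u)|^2/(2\sigma^2)}Q(u)\,\chi\Big(\frac{u-u^*(y)}H\Big)\,du.
$$

Substituting $u=u^*(y)+\sigma z$ gives $p^\circ(y)=\sigma^de^{-|y-\pi(y)|^2/(2\sigma^2)}F(y)$, where

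$$
F(y)=\int e^{-z^\top A(y,\sigma z)z/2}\,Q(u^*(y)+\sigma z)\,\chi(\sigma z/H)\,dz\asymp1.
$$

Set $\Lambda=\log F$. Since $\nabla\frac12|y-\pi(y)|^2=y-\pi(y)$, we have $\nabla\log p^\circ=S^\circ$.

*Part 1.* Put $M_l=H^{-l}+h^{\alpha-l}$. Because $h\le H$, we have $M_iM_j\lesssim M_{i+j}$ and $M_jH^{j-l}\le M_l$ for $j\le l$. The chain rule bounds the $l$-th derivative in $y$ of $Q(u^*(y)+\sigma z)$ by a constant times $M_l$. Derivatives of the exponential contribute powers of $H^{-1}$ and integrable polynomial factors in $z$. Thus $|\nabla^lF|\lesssim M_l$, and the same holds for $\log F$.

*Part 2.* Fix $y\in\mathcal T\cap\mathbb B_H(x_0)$. For a constant $c_n\asymp\sigma^D$,

$$
c_n\widetilde p(y)=\int_Ne^{-|y-x|^2/(2\sigma^2)}\widetilde f(x)\,d{\rm vol}_N(x).
$$

Differentiate this integral and the integral defining $p^\circ$ up to three times in $y$. Points with $|u-u^*(y)|>\sigma\ell^2$, and points of $N$ outside the chart, contribute at most $n^Ce^{-\ell^4/8}$. This is negligible relative to $p^\circ(y)\ge n^{-C}e^{-\ell^2}$.

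On the remaining region, the cutoff equals one. Replacing $a_N$ by $g$ changes the exponent, the density factor and $(y-x)/\sigma$ by $\widetilde{\mathcal O}(\sigma^4)$. Hence, for $l\le3$,

$$
|\nabla^l(c_n\widetilde p-p^\circ)|\lessapprox\sigma^{4-l}p^\circ,\qquad
|\nabla^lp^\circ|\lessapprox\sigma^{-l}p^\circ.
$$

It follows that $|\nabla^l\log(\widetilde p/p^\circ)|\lessapprox\sigma^{4-l}$ for $1\le l\le3$. Together with $|y-\pi(y)|={\rm dist}(y,N)+\mathcal O(\sigma^5)$, this proves part 2.

*Part 3.* Replacing $\sigma z$ by zero in the integral for $F$ gives

$$
F_0(y)=c_d\,\frac{Q(u^*(y))}{\sqrt{\det A(y,0)}},\qquad c_d=\int_{\mathbb R^d}e^{-|z|^2/2}dz.
$$

The mean value theorem and the preceding derivative bounds give $|F-F_0|\lesssim\sigma/h$ and $|\nabla(F-F_0)|\lesssim\sigma/h^2$. On the graph of $g$, we have $A(y,0)=\nabla G^\top\nabla G$, so $F_0=c_d\widetilde f$. Taking tangential logarithmic derivatives proves part 3. ∎

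### D.3 Proof of Lemma B.1

Let $\mathcal V=\widetilde p^{-1/2}$. Since $\nabla\widetilde D\succeq0$, we have ${\rm div}\,\widetilde S\ge-D/\sigma^2$. Therefore

$$
\frac{(\widetilde L+e\cdot\nabla)\mathcal V}{\mathcal V}
=-\frac14|\widetilde S|^2-\frac12{\rm div}\,\widetilde S-\frac12e\cdot\widetilde S
\le-\frac18|\widetilde S|^2+\frac{D+1}{2\sigma^2}.
$$

On $\mathcal T$, Lemma A.2 gives $|\widetilde S(y)|\ge{\rm dist}(y,N)/\sigma^2-C/h$. The right side above is thus negative once ${\rm dist}(y,N)\ge C'\sigma$. At smaller distances, $\mathcal V\le n^C$. Hence $(\widetilde L+e\cdot\nabla)\mathcal V\le n^C$ throughout $\mathcal T$.

Lemma A.2 also gives $\mathcal V\le n^Ce^{\ell^2/64}$ on $\mathcal T_{1/4}$ and $\mathcal V\ge n^{-C}e^{\ell^2/16}$ on the boundary of $\mathcal T_{1/2}$. By Dynkin's formula, the probability of reaching that boundary by time $n$ is at most $n^Ce^{-3\ell^2/64}$. ∎

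### D.4 Proof of Lemma B.2

The conditional law of $X$ is a Lipschitz image of a distribution on a $d$-dimensional ball of radius $4r$, with density comparable to the uniform density. It therefore has Poincaré constant $\mathcal O(r^2)$. Gaussian convolution adds at most $\sigma^2\le r^2$ (Tang and Yang, 2024, Appendix D.6). ∎

### D.5 Proof of Lemma B.3

We use the standard dyadic argument; see Weed and Bach (2019). For each level $l\ge0$ down to the level defining $\Omega$, there are $\mathcal O(2^{ld})$ dyadic cubes $Q$ of side $2^{-l}$ that meet $\mathcal T$. On $Q\cap\Omega$, let $\phi^{(l)}$ equal the value of $\phi$ at a fixed point of $Q\cap\mathcal T$. Set $\phi^{(l)}=0$ off $\Omega$, and put $\phi^{(-1)}=0$.

At the finest level, $\phi^{(l)}=\phi_h$. The increment $\phi^{(l)}-\phi^{(l-1)}$ is constant on each $Q\cap\Omega$ and is $\mathcal O(2^{-l\gamma})$. Since $0\le K(x,A)\le1$, independence and Cauchy–Schwarz give

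$$
\mathbb E\sum_Q|(\nu_n-\nu)K(Q\cap\Omega)|
\le\sum_Q\sqrt{\nu K(Q)/n}\lesssim\sqrt{2^{ld}/n}.
$$

Summing over the $\mathcal O(\log n)$ levels bounds the required expectation by a constant times

$$
n^{-1/2}\sum_l2^{l(d/2-\gamma)}\lessapprox n^{-1/2}+n^{-1/2}h^{\gamma-d/2}=n^{-1/2}+h^{\alpha+\gamma}.\qquad∎
$$
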